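# Escaping the discontinuities of uniformly directionally Lipschitz blackboxes at a cost nearly linear in the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimized design should stay clear of the places where its simulation jumps or fails. Existing guarantees of this kind are asymptotic and rely on sampling a ball densely. This work gives finite guarantees. The objective is any Borel function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ that is within $\Delta$ of its finite infimum on a starting ball of radius $\delta$. With $\tilde O\big(n\eta^{-2}(1+\Delta/(\varepsilon\delta))\big)$ expected evaluations, a randomized algorithm finds a point around which no cone of aperture $\eta$ decreases $f$ at rate $\varepsilon$ throughout a ball of radius $\delta$. If $f$ is uniformly directionally Lipschitz at scale $\delta$, then, with any prescribed constant probability, the returned point is also the center of a ball that contains no failure and no large jump. For fixed $\eta$, this ball has radius $\delta/\sqrt n$ up to logarithmic factors.

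Two lower bounds are proved for fixed $\eta\le 1/20$. The number of evaluations is optimal up to logarithmic factors when $\Delta/(\varepsilon\delta)$ lies between a constant and an exponential of $n$. When this ratio is polynomial in $n$, the largest margin that polynomially many evaluations can guarantee is of order $\delta\sqrt{\ln n/n}$.

**Keywords:** blackbox optimization, discontinuous functions, hidden constraints, evaluation complexity

## 1 Introduction

### Motivation

Simulations of nonlinear systems may jump near a resonance or a buckling load, and may fail without warning. Audet, Batailly and Kojtych [1] ask for a design that is optimized and also lies at a prescribed distance from these unknown regions. Their algorithm, DiscoMads, detects pairs of points with very different outputs and excludes a ball around each of them.

Three questions remain after their analysis. It gives no bound on the number of evaluations. Its optimality result for the objective assumes that the iterates already respect the margin. Finally, nothing ensures that a point returned after finitely many evaluations is safe. Each of these appears to be expensive in dimension $n$: safety concerns every point of a ball, and a cone of feasible descent directions may have an exponentially small solid angle.

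The present work shows that a safe and approximately stationary design can be computed at a cost nearly linear in $n$, under a cone condition. It also determines how large the margin can be.

### Literature review

The analysis of mesh adaptive direct search [3] gives stationarity along hypertangent directions to the feasible set. Vicente and Custódio [23] extend it to discontinuous functions that are directionally Lipschitz in the sense of Rockafellar [20]; see also the correction in [2]. The covering step [7] yields local minimizers, but covering a ball of radius $r$ at resolution $\epsilon$ takes at least $(r/\epsilon)^n$ points. These results are asymptotic. Other methods aim at locating the discontinuities themselves [5].

Evaluation bounds are available under more structure. Convex sets known by membership are treated in [15]. For Lipschitz functions, Goldstein stationary points can be found in finite time [24], and constraints with known values and subgradients can be added [13]. With function values only, Kornowski and Shamir [14] obtain $O(n\delta^{-1}\varepsilon^{-3})$ evaluations, improving on [16]. A bounded discontinuous function can be mollified [12] and passed to a stochastic gradient method. The resulting bounds grow with the heights of the jumps, mix the behavior on both sides of a jump, and do not by themselves give a margin.

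Several known devices are used below. Gaussian sampling with decreasing levels recalls the cross-entropy method [21]. Normals are estimated from binary answers in [9], and shifts of a Gaussian law underlie randomized smoothing [10]. A random point on an unsuccessful segment is used in [24], and descent directions are learned from single noisy gradients in [11]. The random bracketing comes from slice sampling [17], and the update is that of the perceptron [19]. The new ingredient is Lemma 4.4, which combines these devices without any bound on the slope of $f$.

### Modeling

Let $X$ be the set where the simulation succeeds, $c_0$ the objective, and $\Omega\subseteq X$ the set where the constraints $c_j\le 0$, $j\geq 1$, hold. Put $f=c_0$ on $\Omega$ and $f=\infty$ elsewhere. Failures, constraint violations and jumps of the objective are then all discontinuities of $f$. The open Euclidean ball of radius $r$ around $x$ is denoted $B_r(x)$.

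Fix a resolution $\delta>0$, an aperture $\eta\in(0,1]$ and two rates $0<\varepsilon\le L$.

**Definition 1.1** ($s$-direction). *A unit vector $v$ is an $s$-direction at $(x,a)\in\mathbb R^n\times\mathbb R$ if*
$$f(y)\le a'\ \Longrightarrow\ f(y+tw)\le a'+st$$
*for all $y\in B_\delta(x)$, $|a'-a|\le L\delta$, $w\in B_\eta(v)$ and $t\in(0,\delta]$.*

This is a quantitative form of hypertangency to the epigraph of $f$. Points whose value is far above $a$ play no role.

**Definition 1.2** (Stationary and safe points). *A pair $(x,a)$ with $f(x)\le a$ is* stationary *if it has no $(-\varepsilon)$-direction. A point $x$ is stationary if $(x,f(x))$ is. A point $x$ is* $r$-safe *if $f$ is finite on $B_r(x)$ and varies by at most $L\delta$ there.*

Stationarity is necessary for optimality with a margin. Indeed, if $x$ locally minimizes the finite worst-case value $a=\sup_{B_r(x)}f$ and $r\le\delta$, then a $(-\varepsilon)$-direction at $(x,a)$ would carry the whole ball to a lower level.

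It also recovers the usual limiting condition. Suppose that stationary pairs converge to $(x^*,a^*)$ as $\delta,\varepsilon,\eta\to0$ with $L$ fixed. Definition 1.1 then gives $\limsup\,(f(y+tw)-a)/t\ge0$ for every unit $v$, where $(y,a)\to(x^*,a^*)$ in the epigraph, $w\to v$ and $t\downarrow0$. For lower semicontinuous, directionally Lipschitz $f$ with $a^*=f(x^*)$, this is Clarke–Rockafellar stationarity [20].

The proposed algorithm is called PairSearch. For any Borel $f$ that is bounded below, and bounded above on a starting ball, it finds a stationary pair (Theorem 4.6). If $L$-directions exist everywhere, it finds a point that is both stationary and safe (Theorem 4.7). The margin $r$ is smaller than the resolution $\delta$, and Theorem 5.2 shows that this gap cannot be closed at polynomial cost.

Section 2 collects facts on Gaussian sampling. Section 3 describes the algorithm, section 4 analyzes it, and section 5 proves the lower bounds. Limitations are discussed in section 6.

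## 2 Gaussian sampling

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$ and let $\sigma>0$. For a Borel set $A$, define
$$P_A(x)=\Pr(x+\sigma Z\in A),\qquad \Lambda_A(x)=\ln\frac{P_A(x)}{1-P_A(x)}\in[-\infty,\infty].$$
The set $A$ is called *proper* if neither it nor its complement is Lebesgue null. In that case $\Lambda_A$ is finite and smooth. Let $Z^+$ and $Z^-$ denote $Z$ conditioned on $x+\sigma Z\in A$ and on $x+\sigma Z\notin A$, respectively.

Two classical facts are used. With $\Phi$ the normal distribution function, the Gaussian isoperimetric inequality [6] states that
$$\Phi^{-1}\big(P_{A+B_\rho(0)}(x)\big)\ge\Phi^{-1}\big(P_A(x)\big)+\rho/\sigma .$$
Gaussian concentration gives $\Pr(\|Z\|\ge\sqrt n+\sqrt{2m})\le e^{-m}$ for $m>0$.

**Lemma 2.1.** *Let $A$ be a Borel set, assumed proper in (i) and (ii). Then:*

*(i) $\sigma\nabla\Lambda_A(x)=\mathbb EZ^+-\mathbb EZ^-$;*

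*(ii) $\mathbb E\|Z^\pm\|^2\le 2n+4(1+|\Lambda_A(x)|)$ and $\sigma\|\nabla\Lambda_A(x)\|\le3\sqrt{1+|\Lambda_A(x)|}$;*

*(iii) $\Lambda_{A+B_\rho(0)}(x)\ge\Lambda_A(x)+3\rho/(4\sigma)$ for $\rho>0$;*

*(iv) $P_A(x+\sigma u)\le e^{\|u\|^2/2}\sqrt{P_A(x)}$ for $u\in\mathbb R^n$.*

*Proof.* (i) Differentiating the Gaussian density and using $\mathbb EZ=0$ gives
$$\sigma\nabla P_A=P_A\,\mathbb EZ^+=-(1-P_A)\,\mathbb EZ^-.$$
Substitute in $\nabla\Lambda_A=\nabla P_A/P_A+\nabla P_A/(1-P_A)$.

(ii) Each conditioning event has a probability $q$ with $\ln(1/q)\le1+|\Lambda_A(x)|$. By Jensen's inequality,
$$\exp\big(\mathbb E\|Z^\pm\|^2/4\big)\le 2^{n/2}/q,\qquad \exp\langle u,\mathbb EZ^\pm\rangle\le e^{\|u\|^2/2}/q .$$
The first inequality gives the moment bound. The second, with $u=\mathbb EZ^\pm$, gives $\|\mathbb EZ^\pm\|^2\le2\ln(1/q)$, and (i) concludes.

(iii) The derivative of $\ln(\Phi/(1-\Phi))$ is at least $\Phi'/\min(\Phi,1-\Phi)\ge\sqrt{2/\pi}>3/4$. Apply the isoperimetric inequality.

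(iv) Apply the Cauchy–Schwarz inequality to the likelihood ratio $e^{\langle u,Z\rangle-\|u\|^2/2}$. ∎

For the sublevel set $A=\{f\le a\}$, the value $\Lambda_A(x)$ is written $\Lambda(x,a)$.

## 3 Algorithmic approach

PairSearch maintains a center $x$ and a level $a$ such that $\Lambda(x,a)$ is not too small. It relies on a poll that reveals pairs of points on both sides of a level (subsection 3.1), and on a push that uses these pairs to move the center (subsection 3.2).

Besides $\delta,\eta,\varepsilon,L$, the user supplies a starting pair $(x^0,a^0)$, a bound $\Delta\ge a^0-\inf f$, a failure probability $\beta\in(0,1/8]$ and a safety parameter $\kappa\ge1$. Define
$$\ell=\frac\delta4,\quad b=\kappa+4,\quad V=8n+16(b+9),\quad \gamma=\frac{\eta}{2V},\quad K=\Big\lceil\frac{32V}{\eta^2}\Big\rceil,\quad I=1+\Big\lceil\frac{\Delta}{\varepsilon\ell}\Big\rceil,$$
$$m=\Big\lceil C\Big(\kappa+\ln\frac{nI}{\eta\beta}\Big)\Big\rceil,\quad R=\sqrt n+\sqrt{2m},\quad \sigma=\frac{\ell}{\max(R,\,8b/\eta)},\quad T=5IKm^2. \tag{3.1}$$
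The absolute constant $C$ is taken large enough that
$$2Te^{-m/32}+(Tme^b+1)e^{-m}+2I\,2^{-m}\le\beta,\qquad \frac{4Kb\ell}{\sigma}\Big(\frac34\Big)^m\le\frac18. \tag{3.2}$$
This is possible because all the prefactors are bounded by polynomials in $m$, $n$, $I$, $1/\eta$ and $e^\kappa$.

### 3.1 Mechanism for revealing pairs

A *poll* has a center $x$, a level $a$ and a threshold $\theta\in[-b,b]$. It draws independent points $y=x+\sigma Z$. A point is *inner* if $f(y)\le a$ and *outer* otherwise. Inner points are kept with probability $\min(1,e^{-\theta})$, and outer points with probability $\min(1,e^{\theta})$. The poll ends when $m$ points have been kept, after at most $me^b$ evaluations in expectation.

The poll is *high* if at least $3/4$ of the kept points are inner, *low* if at most $1/4$ are, and *mixed* otherwise. In a mixed poll, the first kept inner point $y^+$ and the first kept outer point $y^-$ form a *revealing pair*.

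Each kept point is inner with probability $1/(1+e^{-g})$, where $g=\Lambda(x,a)-\theta$. The probability that the poll is mixed is therefore a continuous function $\chi(g)$ of $g$ alone. Given that the poll is mixed, $y^\pm$ has the law of $x+\sigma Z^\pm$.

### 3.2 Mechanism for moving the center

A *push* from $(x,a)$ with slope $s$ seeks a nearby center around which most sampled values are at most $a+s\ell$. Given a vector $w$ with $\|w\|\le1$, the *poll at* $t\in[0,\ell]$ has center $x+tw$, level $a+st$ and threshold
$$\theta(t)=b\,(2t/\ell-1).$$
An *attempt* starts from $w=0$ and performs at most $K$ rounds of the following form.

1. Poll at $\ell$. If this poll is not low, the push succeeds and returns $x+\ell w$.
2. Otherwise set $[t_1,t_2]=[0,\ell]$. At most $m$ times, draw $t$ uniformly in $[t_1,t_2]$ and poll at $t$.
   - If the poll is high, set $t_1\leftarrow t$.
   - If it is low, set $t_2\leftarrow t$.
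   - If it is mixed, replace $w$ by the projection of $w+\gamma(y^+-y^-)/\sigma$ on the closed unit ball, and end the round.
3. If none of these $m$ polls is mixed, abandon the attempt.

The push fails if $m$ independent attempts end without success.

### 3.3 Complete algorithm

The algorithm is given in Figure 1. It uses each value of $f$ only through one comparison with a level.

> **PairSearch**
>
> - **initialization:** set $(x,a)\leftarrow(x^0,a^0)$ and $\bar x\leftarrow x^0$.
> - **descent:** push from $(x,a)$ with slope $-\varepsilon$. If a point $x'$ is returned, go to **update**.
> - **retreat:** push from $(x,a)$ with slope $L$. If the push fails, stop and return $(\bar x,a)$. Otherwise let $x'$ be the returned point.
> - **check:** poll with center $x'$, level $a-\varepsilon\ell$ and threshold $-\kappa$. If the poll is low, draw $\hat x=x'+\sigma Z$, stop, and return $(\bar x,a)$ and $\hat x$.
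> - **update:** set $(x,a)\leftarrow(x',a-\varepsilon\ell)$, let $\bar x$ be an inner point of the last poll, and go to **descent**.

**Figure 1.** PairSearch for finding a safe stationary point.

## 4 Convergence analysis

It is first shown that a push is likely to succeed whenever a suitable direction exists. A failed descent then indicates stationarity, and a successful retreat provides the margin.

### 4.1 Preliminaries

**Assumption 4.1.** The function $f$ is Borel, $f\ge a^0-\Delta$ on $\mathbb R^n$, and $f\le a^0$ on $B_\delta(x^0)$.

**Assumption 4.2** (Uniformly directionally Lipschitz function). An $L$-direction exists at every $(x,a)$.

The second assumption is used only for the results on safety, and the directions are unknown to the algorithm. As an example, let $f_0$ be $(L/2)$-Lipschitz, and add to it jumps of heights $h_i\in(0,\infty]$ on finitely many sets $U_i$. Assumption 4.2 holds if, on each ball $B_\delta(x)$, there is a unit $v$ such that the steps of Definition 1.1 never enter any $U_i$ from outside. Nonconvex regions, corners and rough Lipschitz boundaries are allowed. The number and heights of the jumps do not enter the bounds.

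A poll is *accurate* if its fraction of inner points is within $1/8$ of its mean. A draw is *regular* if $\|Z\|<R$; it then lies at distance less than $\ell$ from its center.

**Property 4.3.** *A poll is inaccurate with probability at most $2e^{-m/32}$. An accurate poll satisfies $g\ge1/2$ if it is high, $g\le-1/2$ if it is low, and $g\ge-2$ if it is not low. Moreover, $|g|\chi(g)\le8\chi(g)+8e^{-m}$ for all real $g$.*

*Proof.* The first claim is Hoeffding's inequality. The second follows from $\ln(5/3)>1/2$ and $\ln7<2$. A mixed poll contains more than $m/4$ points of each kind. Hence, for $|g|\ge8$,
$$|g|\chi(g)\le|g|\,2^me^{-|g|m/4}\le|g|e^{-|g|m/8}\le8e^{-m}.\qquad∎$$

### 4.2 Analysis of a push

The next lemma shows that, on average, a revealing pair turns $w$ toward the unknown direction $v$.

**Lemma 4.4.** *Let $v$ be a unit vector, and let $(A_t)_{0\le t\le\ell}$ be a jointly Borel family of sets such that*
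$$A_t+uB_\eta(v)\subseteq A_{t+u}\qquad(0\le t<t+u\le\ell). \tag{4.1}$$
*Let $\|w\|\le1$ and $g(t)=\Lambda_{A_t}(x+tw)-\theta(t)$. Suppose that $t_1<t_2$, $g(t_1)\ge1/2$ and $g(t_2)\le-1/2$. Then $A_t$ is proper for $t\in[t_1,t_2]$, the length $t_2-t_1$ is at least $\sigma/(4b)$, and*
$$\int_{t_1}^{t_2}\chi(g(t))\,\big\langle\sigma\nabla\Lambda_{A_t}(x+tw),\,v-w\big\rangle\,dt\ \ge\ \frac\eta2\int_{t_1}^{t_2}\chi(g(t))\,dt. \tag{4.2}$$

*Proof.* Neither $A_{t_1}$ nor the complement of $A_{t_2}$ is null. For $t\in[t_1,t_2]$,
$$A_{t_1}+(t-t_1)v\ \subseteq\ A_t\ \subseteq\ A_{t_2}-(t_2-t)v .$$
Thus all these sets are proper, and the functions $\Lambda_{A_t}$ are bounded on compact sets, uniformly in $t$. By Lemma 2.1(ii), so are their gradients.

By (3.1), $\theta'=2b/\ell\le\eta/(4\sigma)$. Together with (4.1) and Lemma 2.1(iii), this gives, for $t_1\le t<t+u\le t_2$,
$$g(t+u)\ \ge\ \Lambda_{A_t}\big(x+tw+u(w-v)\big)-\theta(t)+\frac{u\eta}{2\sigma}. \tag{4.3}$$

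Take $t=t_1$ and $u=t_2-t_1$. The function $\Lambda_{A_{t_1}}-\theta(t_1)$ then falls from at least $1/2$ to at most $-1/2$ along a segment of length at most $2u$. Where it lies in $[-1/2,1/2]$, its gradient has norm at most $3\sqrt{b+3/2}/\sigma\le2b/\sigma$. Therefore $u\ge\sigma/(4b)$.

Inequality (4.3) and the gradient bound also show that $g(t)+C't$ is nondecreasing for some $C'\geq 0$. Hence $g$ is differentiable almost everywhere, and letting $u\downarrow0$ yields
$$\sigma g'(t)\ge\big\langle\sigma\nabla\Lambda_{A_t}(x+tw),\,w-v\big\rangle+\eta/2. \tag{4.4}$$
Let $\Psi$ be a primitive of $\chi$. Since $0\le\chi\le1$, the function $\Psi(g(t))+C't$ is nondecreasing as well. The integral of the derivative of a nondecreasing function is at most its increment, so
$$\int_{t_1}^{t_2}\chi(g(t))\,g'(t)\,dt\le\Psi(g(t_2))-\Psi(g(t_1))\le0 .$$
Multiplying (4.4) by $\chi(g(t))$ and integrating proves (4.2). ∎

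**Lemma 4.5.** *Let $f$ be Borel. Suppose that $\Lambda(x,a)\ge-\kappa-2$ and that some unit vector $v$ satisfies*
$$f(y)\le a+st\ \Longrightarrow\ f(y+uw')\le a+s(t+u) \tag{4.5}$$
*for all $y\in B_{2\ell}(x)$, $w'\in B_\eta(v)$ and $0\le t<t+u\le\ell$. Then the push from $(x,a)$ with slope $s$ fails with probability at most $2^{-m}$.*

*Proof.* It suffices to show that one attempt fails with probability at most $1/2$.

*i) Extension of the sublevel sets.* Define
$$A_t^0=\{y\in B_{2\ell}(x):f(y)\le a+st\},\qquad A_t=A_t^0\cup\bigcup_{0\le t'<t}\big(A^0_{t'}+(t-t')B_\eta(v)\big).$$
The added part is relatively open in $(y,t)$, so the family is jointly Borel. It satisfies (4.1) because $B_\eta(v)$ is convex. By (4.5), $A_t\cap B_{2\ell}(x)=A_t^0$.

Consider the modified attempt in which "inner" means "in $A_t$". It coincides with the actual attempt as long as all draws are regular. The expected number of draws is at most $Tme^b$. By (3.2), the modified attempt contains an irregular draw or an inaccurate poll with probability at most $1/8$. The rest of the proof concerns the modified attempt.

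*ii) Number of updates.* Observe that $g(0)\ge 1/2$ for every $w$. Indeed, passing from $\{f\le a\}$ to $A_0$ removes Gaussian mass at most $e^{-m}$. By (3.2), this is less than half of the mass of $\{f\le a\}$, which is at least $e^{-\kappa-2}/2$. Hence $\Lambda_{A_0}(x)\ge-\kappa-2-\ln4$ and $g(0)\ge2-\ln4>1/2$.

Consider a poll of step 2 such that all earlier polls were accurate. By Property 4.3, the current interval $[t_1,t_2]$ satisfies the hypotheses of Lemma 4.4. Condition on the past, before $t$ is drawn. Let $\pi$ be the probability that the poll is mixed. Let $\xi=(y^+-y^-)/\sigma$ in that case, and $\xi=0$ otherwise. Lemma 2.1(i) and (4.2) give
$$\mathbb E\langle\xi,v-w\rangle\ge\eta\pi/2 .$$
Lemma 2.1(ii), the bound $|\theta|\le b$ and Property 4.3 give
$$\mathbb E\|\xi\|^2\le\mathbb E\big[\chi(g)\big(8n+16(1+b+|g|)\big)\big]\le V\pi+128e^{-m}.$$
Projection does not increase the distance to $v$. The expected change of $\|w-v\|^2$ is thus at most
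$$-\gamma\eta\pi+\gamma^2\big(V\pi+128e^{-m}\big)\le-\frac{\eta^2}{4V}\,\pi+e^{-m}.$$

Let $U$ be the number of updates made at such polls. There are at most $Km$ such polls, and initially $\|w-v\|^2=1$. Summing gives
$$\frac{\eta^2}{4V}\,\mathbb EU\le1+Kme^{-m}\le2 .$$
By Markov's inequality, $\Pr(U=K)\le1/4$.

*iii) Abandoned attempts.* A high or low poll multiplies the length of $[t_1,t_2]$ by at most $\max(\zeta,1-\zeta)$, where $\zeta$ is a fresh uniform variable on $[0,1]$. This factor has mean $3/4$. While the polls are accurate, the length remains at least $\sigma/(4b)$. By Markov's inequality and (3.2), the attempt is abandoned with all polls accurate with probability at most $K(4b\ell/\sigma)(3/4)^m\le1/8$.

A failed attempt either is abandoned or makes $K$ updates. Its probability is therefore at most $1/8+1/4+1/8=1/2$. ∎

Since $\delta=4\ell$, the following observation links Lemma 4.5 to Definition 1.1 when $|s|\le L$:
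$$\text{an $s$-direction at $(\tilde x,\tilde a)$ satisfies (4.5) if }\ \|\tilde x-x\|\le2\ell\ \text{ and }\ |\tilde a-a|\le3L\ell. \tag{4.6}$$

### 4.3 Analysis of the returned points

#### 4.3.1 An arbitrary blackbox: Result on stationarity

**Theorem 4.6.** *Under Assumption 4.1, PairSearch stops after an expected number of evaluations*
$$O\Big(e^\kappa m^3\,\frac{n+\kappa}{\eta^2}\Big(1+\frac{\Delta}{\varepsilon\delta}\Big)\Big), \tag{4.7}$$
*where $m$ is the logarithmic factor in (3.1). With probability at least $1-\beta$, the returned pair $(\bar x,a)$ is stationary.*

*Proof.* Each update lowers $a$ by $\varepsilon\ell$ and exhibits a point with $f(\bar x)\le a$. There are thus at most $I$ iterations, and at most $I(2mK(m+1)+1)\le T$ polls. The expected number of evaluations is at most $Tme^b$, which gives (4.7).

Let $\mathcal E$ be the event that all polls are accurate, all draws are regular (including that of $\hat x$), and every push satisfying the hypotheses of Lemma 4.5 succeeds. By (3.2), $\Pr(\mathcal E)\ge1-\beta$. On $\mathcal E$, each iteration starts with
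$$\Lambda(x,a)\ge-\kappa-2,\qquad\|\bar x-x\|<\ell,\qquad f(\bar x)\le a. \tag{4.8}$$
This holds initially by Assumption 4.1. It is preserved because each update follows a poll that is not low and has threshold $b$ or $-\kappa$.

At the last iteration, the descent push fails. On $\mathcal E$, no unit vector can then satisfy (4.5) with $s=-\varepsilon$. By (4.6), the pair $(\bar x,a)$ has no $(-\varepsilon)$-direction. ∎

#### 4.3.2 A directionally Lipschitz blackbox: Result on safety

Sampling cannot inspect a whole ball. Under Assumption 4.2, however, the values on a ball around $\hat x$ are controlled by the values at two translates of $\hat x$. These translates are unknown, but their laws are close to that of $\hat x$.

**Theorem 4.7.** *Under Assumptions 4.1 and 4.2, with probability at least $1-\beta-2e^{-\kappa/4}$, PairSearch returns a point $\hat x$ that is stationary and $r$-safe, where*
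$$r=\eta\sigma\sqrt{\kappa/2}=\frac{\eta\,\delta\,\sqrt{\kappa/2}}{4\max\big(\sqrt n+\sqrt{2m},\ 8(\kappa+4)/\eta\big)}. \tag{4.9}$$
*The expected number of evaluations is bounded by (4.7).*

*Proof.* On $\mathcal E$, every retreat succeeds, by Assumption 4.2, (4.6) and (4.8). The algorithm therefore stops at a check. Let $x,a,x'$ be the final values. By Property 4.3, the last two polls give
$$P_{\{f>a+L\ell\}}(x')\le e^{-\kappa},\qquad P_{\{f\le a-\varepsilon\ell\}}(x')\le e^{-\kappa}. \tag{4.10}$$

Condition on a history preceding the draw of $\hat x$ for which (4.10) holds. Let $v$ be an $L$-direction at $(x,a)$, and let $t=r/\eta=\sigma\sqrt{\kappa/2}\le\ell$. Apply Lemma 2.1(iv) with $u=\mp tv/\sigma$. Except with probability $2e^{-\kappa/4}$,
$$f(\hat x-tv)\le a+L\ell,\qquad f(\hat x+tv)>a-\varepsilon\ell. \tag{4.11}$$

Assume that $\mathcal E$ and (4.11) hold. Then $\|\hat x-x\|<2\ell$, so $B_\delta(x)$ contains both $\hat x-tv$ and $B_r(\hat x)$. Every $y\in B_r(\hat x)$ satisfies
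$$y\in(\hat x-tv)+tB_\eta(v),\qquad \hat x+tv\in y+tB_\eta(v).$$
The first relation gives $f(y)\le a+L\ell+Lt$. By the second, the inequality $f(y)\le a-\varepsilon\ell-Lt$ would contradict (4.11). Both levels used here are within $L\delta$ of $a$, as Definition 1.1 requires. Consequently,
$$a-2L\ell<f(y)\le a+2L\ell\qquad\text{for all }y\in B_r(\hat x),$$
and $\hat x$ is $r$-safe.

In particular, $|f(\hat x)-a|\le2L\ell$. The last descent push failed, so (4.6) excludes a $(-\varepsilon)$-direction at $(\hat x,f(\hat x))$. ∎

### 4.4 Consequences

The starting point may be much closer to a discontinuity than the returned point.

**Proposition 4.8.** *Let Assumption 4.2 hold, and let Assumption 4.1 hold with $B_\delta(x^0)$ replaced by $B_{r_0}(x^0)$, where $0<r_0<\delta$. After $H+1=O(1+\sqrt n\ln(\delta/r_0))$ preliminary pushes, the conclusions of Theorem 4.7 hold. Here $\Delta$ is increased by $\sqrt nL\delta$, and $H+1$ is added to $I$ and to the last factor of (4.7).*

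*Proof.* Let $\lambda=1+1/(2\sqrt n)$ and $H=\lceil\ln(\delta/r_0)/\ln\lambda\rceil$. For $j=H,\dots,0$, push with slope $L$, with $\ell$ and $\sigma$ multiplied by $\lambda^{-j}$, and adopt the resulting center and level. Lemma 4.5 is unaffected by this scaling, and it applies to the first push.

After a successful push with accurate polls, the sublevel set has Gaussian mass at least $1/(1+e^{-3})>0.95$. The relative entropy of $\lambda Z$ with respect to $Z$ is $\frac n2(\lambda^2-1-2\ln\lambda)\le1/4$. By Pinsker's inequality, the mass at the next scale exceeds $1/2$. Hence Lemma 4.5 applies again.

The level rises in total by at most $L\ell\sum_{j\ge0}\lambda^{-j}\le\sqrt nL\delta$. The last poll establishes (4.8), which is all that the preceding proofs require of the starting pair. ∎

For Lipschitz functions, Theorem 4.6 recovers the rate of [14] up to logarithmic factors.

**Corollary 4.9.** *Let $f$ be $L_0$-Lipschitz on $\mathbb R^n$ and satisfy Assumption 4.1. Take $\varepsilon\le L_0$, $\eta=\varepsilon/L_0$, $L=2L_0$ and $\kappa=1$, and suppose that $\Delta\ge\varepsilon\delta$. The expected cost is $\tilde O(nL_0^2\Delta/(\delta\varepsilon^3))$. With probability at least $1-\beta$, the closed convex hull of the gradients of $f$ on $B_{3\delta}(\bar x)$ contains a vector of norm at most $2\varepsilon$.*

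*Proof.* If there is no such vector, separation gives a unit $v$ with $\langle\nabla f,v\rangle\le-2\varepsilon$ almost everywhere on $B_{3\delta}(\bar x)$. Then $\langle\nabla f,w\rangle\le-\varepsilon$ there for $w\in B_\eta(v)$. By integration and continuity, $v$ is a $(-\varepsilon)$-direction at $(\bar x,a)$. Theorem 4.6 concludes. ∎

The model of [1] also excludes jumps of selected outputs $c_j$, $j\in J$, that cause no violation. Call a pair $y,z\in X$ *steep* if $|c_j(y)-c_j(z)|>\tau\|y-z\|$ for some $j\in J$. In that model, $D$ consists of the points in a steep pair of length less than $r_{\rm d}$, and the margin $M$ consists of the points of $X$ at distance less than $r_{\rm e}$ from $D$.

**Corollary 4.10.** *Let $S\subseteq X$ contain no steep pair, and suppose that every pair $y\in S$, $z\in X\setminus S$ with $\|y-z\|<\delta$ is steep. Let $f_S=c_0$ on $S\cap\Omega$ and $f_S=\infty$ elsewhere. If $f_S$ satisfies Assumptions 4.1 and 4.2, then Theorem 4.7 applies to $f_S$ without knowledge of $S$. If $r_{\rm d}+r_{\rm e}\le r$, the resulting point belongs to $\Omega\setminus M$.*

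*Proof.* On $\mathcal E$, every evaluated point is within $3\ell<\delta$ of the current $\bar x\in S$. It belongs to $S$ exactly when it is in $X$ and does not form a steep pair with $\bar x$. Thus $f_S$ can be evaluated. Finally, $B_r(\hat x)\subseteq S\cap\Omega$ contains no steep pair, so $\hat x\notin M$. ∎

## 5 Lower bounds

Throughout this section, $n\ge3$, $d=n-1$, $\eta\le1/20$ and $L\ge8\varepsilon$. Points are written $(z,h)\in\mathbb R^d\times\mathbb R$. The objective equals $4\varepsilon h$ on an unknown set $\Omega\subseteq\{h\ge0\}$ and $\infty$ elsewhere. The bounds apply to all adaptive randomized algorithms.

### 5.1 Number of evaluations

The first construction hides a winding corridor, in the tradition of hidden-path arguments [22].

**Theorem 5.1.** *Let $k$ be an integer with $2\le k\le2^{d/2}/d$, and let $\Delta=4\varepsilon\delta(160k+1)$. For every algorithm making fewer than $\lfloor dk/16\rfloor$ evaluations, there is a function satisfying Assumptions 4.1 and 4.2 on which it returns a stationary pair with probability at most $1/8$.*

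*Proof.* Let $\rho=10\delta$ and $H=16\rho$. Draw $z_0,\dots,z_{k-1}$ independently and uniformly in $B_{4\rho}(0)\subset\mathbb R^d$, and put $z_k=0$. Let $\psi$ interpolate linearly between the values $\psi(jH)=z_j$, and be constant outside $[0,kH]$. This function is $(1/2)$-Lipschitz. Define
$$e(z,h)=z-\psi(h),\qquad\Omega=\{(z,h):h\ge0,\ \|e(z,h)\|\le\rho\}.$$
Assumption 4.1 holds with $x^0=(0,kH)$ and $a^0=\Delta$.

*i) Directions.* If $B_\delta(x)$ misses $\Omega$, Definition 1.1 is vacuous. Otherwise $\|e(x)\|\le1.2\rho$, and the vectors $W_\pm=(-e(x)/\rho,\pm1)$ have norms in $[1,2]$. Let $y\in\Omega\cap B_\delta(x)$, $\|W-W_\pm\|\le0.1$ and $0<t\le\delta$. Since $\|e(y)-e(x)\|\le2\delta$,
$$\|e(y+tW)\|\le\Big(1-\frac t\rho\Big)\rho+\frac t\rho\,2\delta+0.1t+0.55t\le\rho .$$
Every vector within $\eta$ of $W_\pm/\|W_\pm\|$ has a last coordinate of the corresponding sign, with modulus in $[1/4,2]$. Hence $W_+/\|W_+\|$ is an $L$-direction at all levels. If the height of $x$ is at least $3\delta$, then $W_-/\|W_-\|$ is a $(-\varepsilon)$-direction at all levels. A stationary pair must therefore lie at a point of $\Omega$ of height less than $3\delta$.

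*ii) No slab can be skipped.* Fix the random bits of the algorithm, count its output as a query, and pad the run to $N=\lfloor dk/16\rfloor$ queries. Slab $j$ is the set $\{jH\le h<(j+1)H\}$. A *hit* is a query in $\Omega$.

A fixed point of a slab $j\le k-2$ is a hit with probability at most $2^{-d}$. Indeed, one of $z_j,z_{j+1}$ has weight at least $1/2$ in $\psi(h)$, and given the other it must fall in a ball of radius $2\rho$.

For $0\le j\le k-2$, let $E_j$ be the event that the first hit below height $(j+2)H$ lies below height $(j+1)H$. Up to and including that hit, the queries are those made against the function that is set to $\infty$ below height $(j+2)H$. This function is independent of $z_0,\dots,z_{j+1}$. Thus $\Pr(E_j)\le N2^{-d}$. If the algorithm succeeds and no $E_j$ occurs, each of the slabs $0,\dots,k-1$ contains a hit.

*iii) Counting.* Each answer carries one bit, so there are at most $2^N$ possible lists of queries. The even slabs $j\le k-2$ depend on disjoint variables. A fixed list hits all of them with probability at most $(N2^{-d})^{\lfloor k/2\rfloor}$. Since $dk\le2^{d/2}$ and $\lfloor k/2\rfloor\ge k/3$, the probability of success is at most
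$$kN2^{-d}+2^N(N2^{-d})^{\lfloor k/2\rfloor}\le\frac1{16}+\frac{2^{dk/16-dk/6}}{16}\le\frac18 .$$
Averaging over the random bits gives the required function. ∎

For fixed $\eta$, $\kappa$ and $\beta$, and for $k$ in this range, the bound (4.7) is therefore optimal up to logarithmic factors in $n$ and $\Delta/(\varepsilon\delta)$. This remains true when no margin is requested.

### 5.2 Size of the margin

The second construction hides a spherical cap, as in the lower bounds for radii of convex bodies [8, 18].

**Theorem 5.2.** *Let $0<r\le\delta$ and $\Delta=100\varepsilon\delta^2/r$. Suppose that an algorithm makes at most $N$ evaluations and returns an $r$-safe stationary point with probability at least $3/4$, for every convex function satisfying Assumptions 4.1 and 4.2. Then*
$$N\ge\frac14\exp\Big(\frac{(n-1)\,r^2}{288\,\delta^2}\Big).$$

*Proof.* Let $\omega=r/(12\delta)$. For a unit vector $u\in\mathbb R^d$, define the convex cones
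$$\Omega_0=\{\|z\|\le h\},\qquad\Omega_u=\Omega_0\cap\{\langle u,z\rangle\le\omega h\}.$$
Assumption 4.1 holds for $\Omega_u$ with $x^0=(0,2\delta/\omega)$ and $a^0=\Delta$. For $h>0$, the point $q_h=(-hu/4,h/2)$ satisfies $B_{h/6}(q_h)\subseteq\Omega_u$. Hence $q_1/\|q_1\|$ is an $L$-direction everywhere.

Let $x\in\Omega_u$ have height $h\ge11\delta$. Put $\varrho=\|q_h-x\|\in[h/2,1.35h]$ and $v=(q_h-x)/\varrho$. Take $y\in\Omega_u\cap B_\delta(x)$ and $w\in B_\eta(v)$. The point $y+\varrho w$ is within $\delta+\eta\varrho<h/6$ of $q_h$. By convexity, $y+tw\in\Omega_u$ for $0<t\le\delta$. The last coordinate of $w$ is below $-1/4$, so $v$ is a $(-\varepsilon)$-direction. Stationary points thus have height less than $11\delta$.

Run the algorithm on $\Omega_0$, and draw $u$ uniformly and independently. A spherical cap $\{u:\langle u,e\rangle\ge\omega\}$ with $\|e\|=1$ has measure at most $e^{-d\omega^2/2}$ [4]. Except with probability $Ne^{-d\omega^2/2}$, the run on $\Omega_u$ is therefore identical.

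Let $(z,h)$ be the output on $\Omega_0$. With probability at least $1/2$, $\langle u,z\rangle\ge0$. If moreover $h<11\delta$, then $\omega h<r$, and $B_r((z,h))$ leaves $\Omega_u$ in the direction $(u,0)$. The probability of success is consequently at most $1/2+Ne^{-d\omega^2/2}$. ∎

**Corollary 5.3.** *Fix $\eta\le1/20$, let $L\ge8\varepsilon$, and let $r/\delta\le1$ depend on $n$. Under Assumptions 4.1 and 4.2, an $r$-safe stationary point can be found with probability $3/4$, using a number of evaluations polynomial in $n$ whenever $\Delta/(\varepsilon\delta)$ is polynomial in $n$, if and only if*
$$r=O\big(\delta\sqrt{\ln n/n}\big).$$

*Proof.* In Theorem 4.7, take $\beta=1/16$ and let $\kappa$ be a large multiple of $\ln n$. Then $m=O(\ln n)$ and (4.7) is polynomial. For large $n$, (4.9) gives any prescribed multiple of $\delta\sqrt{\ln n/n}$. Markov's inequality converts the expected cost into a fixed budget.

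Conversely, suppose that $nr^2/(\delta^2\ln n)$ tends to infinity along a subsequence. Along it, the instances of Theorem 5.2 have $\Delta/(\varepsilon\delta)=O(\sqrt n)$ and require superpolynomially many evaluations. ∎

## 6 Discussion

Approximate stationarity can be reached for a discontinuous blackbox with hidden constraints at a cost nearly linear in the dimension. Under a uniform cone condition, the same algorithm returns a design surrounded by a whole ball free of failures and large jumps. The discontinuities are never mapped: each revealing pair is used once, to correct a direction.

The results have limitations. They are local, and stationarity is obtained at a resolution $\delta$ larger than the margin $r$, so the returned point need not be an exact solution of the problem in [1]. Safety holds with a prescribed probability over the draws of the algorithm, and it rests on Assumption 4.2, which the algorithm does not verify. The constants and the factor $e^\kappa m^3$ are large, and no numerical performance is claimed.

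The lower bounds are matched only for a fixed aperture. The optimal dependence of the cost and of the margin on $\eta$ remains open, as does the extension to noisy simulations.
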